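# Venetian Routing in Planar Networks, or a 3-Approximation for Removing Connected Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Venetian Routing problem we are given a directed multigraph, two vertices $s$ and $t$, and pairwise arc-disjoint paths. We seek an $st$-path that shares arcs with as few of the given paths as possible. We ask whether it helps that the network is planar, and find that the answer depends on the maximum degree (in-degree plus out-degree). At degree 4 the problem is as hard to approximate as Symmetric Label Cover. At degree 3 it is NP-hard, but it has a 2-approximation algorithm.

The same method gives a 3-approximation for finding an $st$-path in a planar digraph that meets the fewest members of a family of connected, possibly overlapping, vertex sets. Even for undirected graphs, where this is the Obstacle Removal problem, the best previous ratio was an unspecified constant. Both algorithms allow weights, and both ratios equal the integrality gap of the linear program that they round.

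**Key words:** Wavelength rerouting, planar digraphs, obstacle removal, winding numbers, approximation algorithms, label cover.

## 1 Introduction

Anyone who has unfolded a map of Venice knows that its canals lie in a plane. Two gondola lines cannot pass over one another, and a long line may wall off a whole quarter. A traveller who pays once for each one-way line that she uses might hope to turn this to her advantage. We show that she can, provided that no more than three canals meet at any junction.

**A look at the map.** The Venetian Routing problem (VR) was introduced by Caprara, Italiano, Mohan, Panconesi and Srinivasan [5] to model wavelength rerouting in optical networks. An instance consists of a directed multigraph $G$, vertices $s$ and $t$, and pairwise arc-disjoint directed paths, called *laid-out* paths. The cost of an $st$-path is the number of laid-out paths with which it shares an arc. In *Priority* VR (PVR) the laid-out paths have non-negative priorities, and the cost is the total priority of those used. In *Generalized* VR (GVR) they are replaced by arbitrary disjoint sets of arcs.

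VR is easy in undirected networks [16], and as hard as Symmetric Label Cover in directed ones [5]. The reductions in [5] tie scattered arcs into paths by adding backward arcs that cross one another at will. Moreover, nearly all the algorithms in [5] work for GVR as well. So far, then, it has made little difference that the laid-out objects are paths. Does it make a difference in a planar network?

The question leads to a second problem, which we call Directed Obstacle Removal (DOR). The input is a planar directed multigraph, vertices $s$ and $t$, and a family of vertex sets called *obstacles*. Each obstacle $Q$ induces a weakly connected subgraph and has a priority $w_Q\ge0$. The goal is a directed $st$-path minimizing the total priority of the obstacles that it meets. When every arc comes with its reverse, this is the Obstacle Removal problem, also known as barrier resilience or minimum constraint removal. It is equivalent to joining two points of the plane by a curve that meets as few as possible of a given family of connected regions [7].

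### 1.1 Our results

The *degree* of a vertex is its in-degree plus its out-degree. Let $m$ be the number of arcs, and let $\mathcal{QP}$ denote quasi-polynomial time. We prove two lower bounds.

**(1.1)** On planar digraphs of maximum degree 4, VR cannot be approximated within $2^{\log^{1-\varepsilon}m}$ for any fixed $\varepsilon>0$, unless $\mathcal{NP}\subseteq\mathcal{QP}$. For GVR this holds already at degree 3.

**(1.2)** On planar digraphs of maximum degree 3, VR is NP-hard.

Our main results are the following upper bounds. All the algorithms are deterministic and run in polynomial time.

**(2.1)** DOR has a 3-approximation algorithm. The ratio is 2 if the obstacles are pairwise disjoint, and the problem can be solved exactly if $s$ and $t$ lie on a common face.

**(2.2)** On planar digraphs of maximum degree 3, PVR has a 2-approximation algorithm, and an exact algorithm if $s$ and $t$ lie on a common face. On any planar digraph it has a $2(c+1)$-approximation algorithm, provided that each laid-out path has at most $c$ inner vertices of degree 4 or more.

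**(2.3)** The linear program that we round has integrality gap exactly 3 for DOR, even on undirected graphs, and exactly 2 for VR on planar digraphs of maximum degree 3.

We do not claim that other methods cannot beat these ratios. In particular, we leave open whether VR has an approximation scheme on planar digraphs of maximum degree 3.

### 1.2 Related work

For general digraphs, [5] gives the ratios $O(\sqrt{m/opt})$ and $\lceil\ell/2\rceil$, where $\ell$ is the maximum length of a laid-out path. The undirected version of GVR is the minimum label path problem [10]. We know of no earlier work on planar VR, and of no earlier constant ratio for DOR.

A constant ratio for undirected Obstacle Removal was repeatedly posed as an open problem. It was known for unit disks [2], and was obtained in general by Kumar, Lokshtanov, Saurabh and Suri [12]. Together with Xue, they later simplified the proof [13]. Both proofs round a linear program using Lee's low-diameter decomposition of region intersection graphs [15]. That tool is undirected, and the ratio inherits its unspecified constant. To our knowledge these are the best previous guarantees. The undirected problem is at least as hard to approximate as Vertex Cover [1], and it is fixed-parameter tractable [7, 13].

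Our linear program is the directed version of the one in [12]. Detecting separation by counting crossings with a reference curve is done modulo 2 in [4, 13]. Potentials on faces are a classical tool for planar flows and paths [9, 17], and rounding at a common random threshold is standard [3]. The common-face case extends the known tractability of barriers in a strip [14]. The new ingredient is Lemma 3.3. It shows that, after the obstacles of large fractional value are bought, constraints on curves that go once around $s$ imply proportionally stronger constraints on curves that go around many times.

### 1.3 Preliminaries

We assume that $G$ has no loops, is weakly connected, and contains an $st$-path. Planar graphs are drawn on the sphere. Paths and cycles do not repeat vertices, while walks may. An arc of a VR instance is *free* if it lies on no laid-out path. For a vector $x$ and a family $\mathcal S$ we write $x(\mathcal S)=\sum_{Q\in\mathcal S}x_Q$.

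Let $W$ be a closed curve avoiding $s$ and $t$, and let $\gamma$ be a curve from $s$ to $t$ that meets $W$ transversally. The *winding number* $\omega(W)$ is the number of times that $W$ crosses $\gamma$ from left to right, minus the number of times that it crosses from right to left. We call $W$ *positive* if $\omega(W)\ge1$. We use the following standard fact.

**Fact 1.1** *The number $\omega(W)$ does not depend on $\gamma$, and it is unchanged by deformations of $W$ that avoid $s$ and $t$. If $W$ is a simple closed curve, then $|\omega(W)|\le1$.*

## 2 Hardness Results

### 2.1 Hardness of approximation at degree 4

An instance of Symmetric Label Cover (SLC) is a bipartite graph $(L,R,E)$ with a list $P_e$ of admissible label pairs for each edge $e$. One must give each vertex a set of labels so that every edge $e=uv$, with $u\in L$, has a pair $(a,b)\in P_e$ with $a$ given to $u$ and $b$ given to $v$. The total number of labels given is to be minimized. Unless $\mathcal{NP}\subseteq\mathcal{QP}$, instances of size $q$ cannot be approximated in polynomial time within $2^{\log^{1-\varepsilon}q}$, for any fixed $\varepsilon>0$ [6, 11]. We show how to draw the reduction of [5] so that its crossings do no harm.

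**Theorem 2.1** *There is a polynomial-time reduction from SLC to VR on planar digraphs of maximum degree 4, under which solutions can be converted in both directions without increasing their cost. The same holds for GVR on planar digraphs of maximum degree 3.*

**Proof.** Place disjoint vertical slabs from left to right, one for each edge $e=uv$, with $s$ to their left and $t$ to their right. For each $(a,b)\in P_e$, draw a *bridge*: a horizontal path of three arcs that crosses the slab of $e$ from left to right. Assign its first arc to $Q_{ua}$ and its last arc to $Q_{vb}$. Its middle arc is free.

Between consecutive slabs, a binary in-tree collects the right ends of the bridges and feeds, through one arc, a binary out-tree leading to the left ends of the next bridges. Similar trees attach $s$ and $t$. All tree arcs are free. This is a planar GVR instance of maximum degree 3. Its $st$-paths correspond to the choices of one admissible pair per edge, and a path pays for exactly the labels chosen. This proves the second statement.

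Now add *connector* arcs that join the arcs of each $Q_{ua}$ and each $Q_{vb}$ into a directed path. The path visits its slabs from right to left, and its bridges within a slab from bottom to top. We draw it as follows.

- A connector leaving the first arc of a bridge runs back to the left wall of the slab, just above the bridge.
- A connector entering the last arc of a bridge arrives from the right wall, just below the bridge.
- To pass a slab, a path $Q_{ua}$ runs leftwards below all its bridges, and a path $Q_{vb}$ runs leftwards above them.

Each laid-out path can then be drawn without self-crossings, and there are no crossings inside the slabs. Put the rest of the drawing in general position, and turn each crossing into a vertex of degree 4.

Every path of the GVR instance survives with the same cost. Conversely, an $st$-path must cross each slab from the left wall to the right wall, and it can do so only by traversing a whole bridge. Hence the laid-out paths that it uses form a feasible label assignment. □

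**Corollary 2.1** *For either class of instances in Theorem 2.1 and any fixed $\varepsilon>0$, a polynomial-time $2^{\log^{1-\varepsilon}m}$-approximation algorithm implies $\mathcal{NP}\subseteq\mathcal{QP}$.*

### 2.2 NP-hardness at degree 3

**Notation.** We describe instances of degree 3 by drawings. Start with a plane digraph of maximum degree 3, the *skeleton*. Add pairwise disjoint directed simple curves that avoid its vertices and cross its arcs transversally. Stretch each crossing into a short arc, entered by the two incoming strands and left by the two outgoing ones. Each curve, from its first crossing to its last, becomes a laid-out path. Its arcs between crossings are its *connectors*. The result is planar and has maximum degree 3. Travelling along a skeleton arc uses exactly the curves that cross it.

**Theorem 2.2** *VR is NP-hard on planar digraphs of maximum degree 3.*

**Proof.** We reduce from Vertex Cover in planar graphs, which is NP-hard [8]. Write $\tau$ for the vertex cover number. Let $F$ be a planar graph with $g$ edges and no isolated vertices, drawn with straight edges and with its vertices at distinct heights.

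*The skeleton.* Between every two consecutive vertex heights, draw $4g$ horizontal *canals* directed from left to right. Roll the picture onto a cylinder, and join the right end of each canal to the left end of the next one down. This gives a spiral from $s$ at the top to $t$ at the bottom. The word "earlier" refers to the order along this spiral.

For each edge $e$ of $F$, reserve four consecutive canals that cross $e$ and have no vertex of $F$ between them. Use disjoint quadruples for different edges. Where the middle two canals cross $e$, we install one *switch*. At every other crossing of a canal and an edge, we install a *fork*. Forks and switches are called *gadgets*.

At a fork, the canal splits at an *entry* vertex into an upper and a lower *lane*, which then merge again.

At a switch, take vertices $a,a'$ on the upper canal, just left and right of $e$, and likewise $b,b'$ on the lower canal. The stretches $aa'$ and $bb'$ are the upper and lower lanes of the switch, and $a$ is its entry. Between the lanes, add a track from a new vertex $c$ to a new vertex $c'$, together with the arcs
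$$ac,\qquad bc,\qquad c'a',\qquad c'b'.$$
In its interior, the track splits into an upper branch $M_A$ and a lower branch $M_B$, which merge again. The part of the spiral from $a'$ to $b$ is the *loop* of the switch. All gadgets on the loop are forks.

The canals cut the drawing of $F$ into connected *pieces*. At each switch, discard the piece of $e$ between its two canals. Let $F'$ have the remaining pieces as vertices and the gadgets as edges, each gadget joining the piece above it to the piece below it. An edge $e$ of $F$ is crossed by an even number of canals, so it carries an odd number $2d_e+1$ of gadgets. Subdividing an edge twice raises the vertex cover number by one, so
$$\tau(F')=\tau(F)+\sum_e d_e .$$
Put $\Lambda=|V(F')|+1$. The drawing of $F$ is only a guide, and is not part of the skeleton.

*The curves.* Each switch receives four families of parallel curves:

- $A$ has $2\Lambda$ curves, each crossing $M_A$ and then $aa'$;
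- $B$ has $2\Lambda$ curves, each crossing $bb'$ and then $M_B$;
- $A'$ has $\Lambda$ curves, each crossing only $c'b'$;
- $B'$ has $\Lambda$ curves, each crossing only $ac$.

Each remaining piece receives one *piece curve*. It first runs from right to left past the gadgets below the piece, dipping across the upper lane of each and back. It then runs from right to left past the gadgets above the piece, doing the same with their lower lanes. Its two crossings with a lane are consecutive on that lane.

The strip between two consecutive canals contains at most one vertex of $F$, so the pieces in it have disjoint convex hulls. Drawing each piece curve as a zigzag close to the hull of its piece makes all curves simple and disjoint. Every connector of a piece curve leads to an earlier point. Also, the only piece curve that crosses a lane $aa'$ begins there, so no connector leads to that lane from another gadget.

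We claim that $opt=3\Lambda g+\tau(F')$, which proves the theorem.

*The upper bound.* Fix a minimum vertex cover of $F'$. At each fork, take the lane of a piece in the cover. At a switch whose upper piece is in the cover, take $aa'$, the loop, and then $b,c,M_A,c',b'$. Among the four families, this uses only $A$ and $A'$. At any other switch, take $a,c,M_B,c',a'$, the loop, and then $bb'$. This uses only $B$ and $B'$. The total cost is at most $3\Lambda g+\tau(F')$.

*The lower bound.* Let $P$ be an optimal path. We first show that it uses no connector of a piece curve. Otherwise consider the first one used, and let $\Gamma$ be the gadget where it starts. If it ends on the same lane, then $P$ has just passed through its head, which is impossible. So it ends in an earlier gadget.

If $\Gamma$ is not on a loop, let $Y$ be the part of the network earlier than the entry of $\Gamma$. If $\Gamma$ is on the loop of a switch with entry $a$, let $Y$ consist of everything earlier than $a$, together with the part of the loop earlier than the entry of $\Gamma$. The connector ends in $Y$, and $t\notin Y$. Every arc leaving $Y$ ends at the entry of $\Gamma$ or, in the second case, at $a$. But $P$ has already visited these vertices, a contradiction.

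Next, if $P$ uses a connector of $A$, then it travels from $c$ to $a'$ and uses every curve of $A$ on the way. Replace this portion by $c,M_A,c',a'$. Likewise, replace a portion from $b$ to $c'$ through a connector of $B$ by $b,c,M_B,c'$. Neither change uses a new curve. After removing cycles, we may assume that $P$ lies in the skeleton.

There are now four ways for $P$ to get from $a$ to $b'$ at a switch.

| Route | Families necessarily used | Their size |
|---|---|---|
| $aa'$, loop, $bcc'b'$ | $A$, $A'$ | $3\Lambda$ |
| $acc'a'$, loop, $bb'$ | $B$, $B'$ | $3\Lambda$ |
| $aa'$, loop, $bb'$ | $A$, $B$ | $4\Lambda$ |
| $acc'b'$ | $A'$, $B'$, and one of $A$, $B$ | $4\Lambda$ |

Since $opt<3\Lambda g+\Lambda$, only the first two routes occur. Thus $P$ traverses a lane of every gadget, and the piece curves that it uses form a vertex cover of $F'$. □

## 3 Approximation Algorithms

We treat DOR first, and return to VR in Section 3.5. Call a family $\mathcal S$ of obstacles a *barrier* if every $st$-path meets a member of $\mathcal S$. We round the linear program
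$$\min\ \sum_Q w_Qx_Q\qquad\text{subject to}\qquad x(\mathcal S)\ge1\ \text{ for every barrier }\mathcal S,\qquad x\ge0. \tag{1}$$
Its value $lp$ is at most $opt$.

The idea is to divide the obstacles into "heavy" and "light" according to their values $x_Q$. We can afford all the heavy ones. For the light ones, we show that the value of a closed curve grows linearly with its winding number. This gives a potential function, and a random level of the potential tells us which light obstacles to buy.

An obstacle that is a barrier by itself can be bought and removed from the family. This lowers both $opt$ and $lp$ by its priority. So we assume that no single obstacle is a barrier. In particular, no obstacle contains $s$ or $t$.

### 3.1 Barriers and winding numbers

Consider the barycentric subdivision of $G$. It has a node for each vertex, a node $\mu_e$ at the midpoint of each arc $e$, and a node inside each face. Its edges are the halves of the arcs, and the curves joining each face node to the corners and midpoints around that face. We define a digraph $D$ whose arcs run along these edges.

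- For each arc $e$ of $G$ there are two *dual* arcs: one from the face on the right of $e$ to $\mu_e$, and one from $\mu_e$ to the face on the left of $e$.
- Each obstacle $Q$ *owns* a pair of opposite arcs along every edge that joins a vertex of $Q$ to a face node. It also owns such a pair along each half of every arc of $G$ with both ends in $Q$.

Different obstacles own separate copies of their arcs. The *body* of $Q$ consists of its vertices and the midpoints of the arcs with both ends in $Q$. Since $Q$ is connected, any two nodes incident with its arcs are joined by a path of its arcs whose inner nodes lie in the body. Disjoint obstacles have disjoint bodies.

A cycle of $D$ either is a simple closed curve or runs back and forth along one edge. By Fact 1.1,
$$|\omega(C)|\le1\qquad\text{for every cycle }C\text{ of }D. \tag{2}$$
Let $D[\mathcal S]$ consist of the dual arcs and the arcs owned by members of $\mathcal S$.

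**Lemma 3.1** *A family $\mathcal S$ is a barrier if and only if $D[\mathcal S]$ has a positive closed walk.*

**Proof.** Suppose that an $st$-path $P$ avoids all members of $\mathcal S$. A closed walk of $D[\mathcal S]$ can meet $P$ only at midpoints of arcs of $P$. There it uses dual arcs, and so crosses $P$ from right to left. Taking $\gamma=P$ shows that the walk is not positive.

Conversely, let $\mathcal S$ be a barrier and let $Z$ be the union of its members. Let $U$ be the set of vertices reachable from $s$ in $G-Z$, so that $t\notin U$. Draw a curve, from face node to face node, across every arc with exactly one end in $U$. Direct it from left to right if the arc leaves $U$, and from right to left if the arc enters $U$.

The boundary of a face leaves $U$ as often as it enters $U$. Hence these curves enter and leave each face node equally often, and they decompose into closed curves. Take $\gamma$ to be an $st$-path in the underlying undirected graph. It is crossed from left to right whenever it leaves $U$, and from right to left whenever it enters $U$. So the winding numbers of the closed curves add up to 1, and one of the curves is positive.

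Each crossing of an arc that enters $U$ consists of two dual arcs. An arc $e$ that leaves $U$ has its head $v$ in $Z$. Slide its crossing to $v$, so that it passes through the two corners next to $e$. It now consists of arcs owned by a member of $\mathcal S$. This deformation avoids $s$ and $t$, so we obtain a positive closed walk of $D[\mathcal S]$. □

### 3.2 Solving the linear program

Fix a curve $\gamma$ from $s$ to $t$ that avoids the other nodes and crosses each edge of the subdivision at most once. It gives each arc of $D$ a number $\omega\in\{-1,0,1\}$. These numbers add up to the winding number along any closed walk, and opposite arcs along the same edge get opposite numbers.

By Lemma 3.1 and our assumption, no closed walk of arcs owned by a single obstacle $Q$ is positive. Such a walk can be reversed, so its winding number is zero. Hence there is an integer function $\varphi_Q$ on the nodes incident with these arcs such that
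$$\omega(uv)=\varphi_Q(v)-\varphi_Q(u)\qquad\text{for every arc $uv$ owned by }Q .$$
We normalize $\varphi_Q$ to vanish at one node, so that its values are $O(m)$ in absolute value.

Define a digraph $H$ by keeping the dual arcs of $D$, and replacing the arcs of each obstacle $Q$ by the following:

- two new nodes $Q^-,Q^+$ and a *gate* arc $Q^-Q^+$ with $\omega=0$;
- for each node $v$ incident with the arcs of $Q$, an arc $vQ^-$ with $\omega=-\varphi_Q(v)$ and an arc $Q^+v$ with $\omega=\varphi_Q(v)$.

For a closed walk of $H$, define $\omega$ by summing over its arcs. Let $H[\mathcal S]$ retain only the new nodes of members of $\mathcal S$. A passage $u,Q^-,Q^+,v$ has the same value of $\omega$ as every walk from $u$ to $v$ along arcs of $Q$. Also, a positive closed walk contains a positive cycle. Lemma 3.1 therefore gives
$$\mathcal S\text{ is a barrier}\iff H[\mathcal S]\text{ has a positive cycle}. \tag{3}$$

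**Lemma 3.2** *Program (1) can be solved in polynomial time.*

**Proof.** By the ellipsoid method, it suffices to find a barrier minimizing $x(\mathcal S)$ for a given $x\ge0$. Give the gate of $Q$ length $x_Q$, and all other arcs length 0. By (3), we need a shortest positive cycle of $H$. Its length is the minimum length of a positive closed walk with at most $|V(H)|$ arcs. Such a walk is found by dynamic programming over the first node, the current node, the number of arcs, and the sum of $\omega$ so far. Each of these has polynomially many values. □

### 3.3 Walks that wind many times

Let $\rho=2$ if the obstacles are pairwise disjoint, and $\rho=3$ otherwise. Let $x$ be an optimal solution of (1), and put $y=\rho x$. Call $Q$ *light* if $y_Q<1$, and *heavy* otherwise. Let $\mathcal L$ be the family of light obstacles.

For a closed walk $W$ in $D$ or $H$, let $\mathcal S(W)$ be the family of obstacles whose arcs or gates it uses. Unlike the cycles of $D$, the cycles of $H$ may have large winding numbers. The next lemma shows that such cycles are correspondingly expensive.

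**Lemma 3.3** *Every cycle $C$ of $H[\mathcal L]$ satisfies $y(\mathcal S(C))\ge\omega(C)$.*

**Proof.** Call a closed walk $W$ of $D[\mathcal L]$ *tidy* if, for each $Q\in\mathcal S(W)$, the arcs owned by $Q$ are cyclically consecutive in $W$ and form a path whose inner nodes lie in the body of $Q$. We call this path the *run* of $Q$.

We may assume that $C$ is positive. It uses each gate at most once. In each passage $u,Q^-,Q^+,v$ we have $u\ne v$, since otherwise the passage would be all of $C$ and $\omega(C)$ would be 0. Replacing each passage by a run gives a tidy walk with the same obstacles and the same winding number. So it suffices to prove that every positive tidy walk $W$ satisfies
$$y(\mathcal S(W))\ \ge\ \omega(W)+\rho-1. \tag{4}$$
We use induction on the number of arcs of $W$.

By Lemma 3.1, $\mathcal S(W)$ is a barrier, so $y(\mathcal S(W))\ge\rho$. This proves (4) when $\omega(W)=1$.

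Now let $\omega(W)\ge2$. By (2), $W$ visits some node $z$ twice. Split it at two such visits into shorter closed walks $W_1$ and $W_2$. Then
$$\omega(W)=\omega(W_1)+\omega(W_2),\qquad \mathcal S(W)=\mathcal S(W_1)\cup\mathcal S(W_2).$$
A run contains $z$ at most once, so it is cut at most once. Hence $W_1$ and $W_2$ are tidy.

If one of them is not positive, then the other has winding number at least $\omega(W)$ and uses only obstacles of $\mathcal S(W)$. In this case (4) follows by induction.

Suppose that both are positive. An obstacle belongs to both $\mathcal S(W_1)$ and $\mathcal S(W_2)$ only if one of the two visits to $z$ is interior to its run. There are at most two such obstacles. Each has $z$ in its body, so there is at most one if the obstacles are disjoint. In either case there are at most $\rho-1$ of them, and they are light. Therefore
$$
\begin{aligned}
y(\mathcal S(W))&\ge y(\mathcal S(W_1))+y(\mathcal S(W_2))-(\rho-1)\\
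&\ge\bigl(\omega(W_1)+\rho-1\bigr)+\bigl(\omega(W_2)+\rho-1\bigr)-(\rho-1)\\
&=\omega(W)+\rho-1 .
\end{aligned}
$$
This proves (4). □

### 3.4 Rounding a potential

Our algorithm, called $A$, proceeds as follows.

1. Solve (1), and compute $y$ and $\mathcal L$.
2. In $H[\mathcal L]$, give the gate of $Q$ length $y_Q$, and give every other arc $uv$ length $-\omega(uv)$. By Lemma 3.3 there is no negative cycle. Use a shortest path algorithm to find $\pi$ with $\pi(v)\le\pi(u)+\mathrm{length}(uv)$ for every arc $uv$.
3. For $\theta\in[0,1)$, let $h_\theta(v)=\lfloor\pi(v)+\theta\rfloor$ and
$$\mathcal S_\theta=\{Q\in\mathcal L:\ h_\theta(Q^+)\le h_\theta(Q^-)\}.$$
There are at most $|V(H)|+1$ different functions $h_\theta$. Choose one for which $\mathcal S_\theta$ has the largest total priority.
4. Output an $st$-path of $G$ that avoids all members of $\mathcal S_\theta$.

**Theorem 3.1** *Algorithm $A$ runs in polynomial time and returns a DOR solution of cost at most $3\cdot lp$. If the obstacles are pairwise disjoint, the cost is at most $2\cdot lp$.*

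**Proof.** An arc $uv$ that is not a gate has integer length $-\omega(uv)$, so rounding preserves its inequality:
$$\omega(uv)\le h_\theta(u)-h_\theta(v).$$
The gates of members of $\mathcal S_\theta$ satisfy the same inequality by definition. Summing around a cycle shows that $H[\mathcal S_\theta]$ has no positive cycle. By (3), $\mathcal S_\theta$ is not a barrier, so the path in Step 4 exists for every $\theta$.

Let $\theta$ be uniformly random. For a light obstacle $Q$ we have $\pi(Q^+)\le\pi(Q^-)+y_Q$, and hence
$$\Pr[Q\notin\mathcal S_\theta]\le y_Q .$$
The same bound holds for a heavy obstacle, because then $y_Q\ge1$. Thus the expected total priority outside $\mathcal S_\theta$ is at most $\sum_Qw_Qy_Q=\rho\cdot lp$. Step 3 does at least as well as this expectation, and the path meets only obstacles outside $\mathcal S_\theta$. The running time follows from Lemma 3.2. □

**Corollary 3.1** *Undirected Obstacle Removal, with arbitrary connected obstacles in the plane and non-negative weights, has a 3-approximation algorithm that runs in time polynomial in the size of the arrangement and the encoding of the weights.*

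**Theorem 3.2** *If $s$ and $t$ lie on a common face, then $opt=lp$, and DOR can be solved exactly in polynomial time.*

**Proof.** Let $f$ be the common face. Drawing $\gamma$ inside $f$ shows that a closed walk of $D$ that avoids the node $f$ has winding number 0.

Let $C$ be a positive cycle of $H$, and replace its passages by runs as in Lemma 3.3. Inner nodes of runs are not faces, so the resulting walk visits $f$ at most once. When this walk is decomposed into cycles, at most one of them contains $f$. By (2) and (3),
$$\omega(C)\le1\le x(\mathcal S(C)).$$
So we may run Steps 2–4 with $y=x$ and with $\mathcal L$ equal to the family of all obstacles. The proof of Theorem 3.1 gives a path of cost at most $lp$. □

### 3.5 Back to Venetian Routing

At a vertex of degree 3, a traveller cannot cross a laid-out path without riding on it. This turns laid-out paths into obstacles.

**Theorem 3.3** *Suppose that $G$ is planar and that each laid-out path has at most $c$ inner vertices of degree 4 or more. Then PVR has a polynomial-time $2(c+1)$-approximation algorithm. If $s$ and $t$ lie on a common face, the ratio is $c+1$.*

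**Proof.** Cut each laid-out path at its inner vertices of degree 4 or more, and give each part the priority of the whole. The cost of an $st$-path does not decrease, and it increases by a factor of at most $c+1$. So it suffices to treat the case $c=0$. Then no vertex is an inner vertex of two laid-out paths.

At most two laid-out paths have $s$ or $t$ as an inner vertex. For each of them we try two options: pay for it and make its arcs free, or delete its arcs. One of the at most four combinations agrees with an optimal solution. We discard the combinations that leave no $st$-path, and in the others we keep only the weak component of $s$.

Subdivide every arc. For each remaining laid-out path $Q$, let $Q^\circ$ consist of its inner vertices and the vertices subdividing its arcs. The sets $Q^\circ$ are connected, pairwise disjoint, and avoid $s$ and $t$.

An $st$-path that uses an arc of $Q$ meets $Q^\circ$. Conversely, a path through a subdividing vertex uses the corresponding arc. A path through an inner vertex $v$ of $Q$ uses two of the at most three arcs at $v$, and so does $Q$, so they share an arc. We thus have an equivalent DOR instance with disjoint obstacles, and Theorems 3.1 and 3.2 apply. □

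**Corollary 3.2** *On planar digraphs of maximum degree 3, VR and PVR have polynomial-time 2-approximation algorithms. On such digraphs they can be solved exactly in polynomial time if $s$ and $t$ lie on a common face.*

By Corollary 2.1, GVR has no constant ratio on planar digraphs of maximum degree 3, unless $\mathcal{NP}\subseteq\mathcal{QP}$. So in these networks it does matter that the laid-out objects are paths.

### 3.6 Limits to approximation

We finish by showing that no comparison with $lp$ can give better ratios.

**Proposition 3.1** *The supremum of $opt/lp$ is 3 for DOR, even on undirected graphs. For disjoint obstacles it is 2, even on the instances that arise from VR on planar digraphs of maximum degree 3.*

**Proof.** Theorem 3.1 gives the upper bounds. Both lower bounds use $p\ge3$ obstacles of unit priority, drawn on a cylinder with $s$ below and $t$ above.

For the first, let the circumference be $N=2p+2$. For $i=1,\dots,p$, let
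$$Q_i=\bigl(\{2i\}\times[i,p+1]\bigr)\ \cup\ \bigl([2i,\,2i+N-1]\times\{i\}\bigr),$$
with the first coordinate taken modulo $N$. The graph is the cylindrical grid of mesh $1/2$ between heights $0$ and $p+2$, with $s$ joined to the bottom row and $t$ to the top row.

Each $Q_i$ is a simple arc, and for $i<j$ the arcs $Q_i$ and $Q_j$ meet only at $(2i,j)$. The union of two obstacles is therefore a tree, and does not separate $s$ from $t$. For $i<j<k$, however, the closed curve
$$(2j,j)\to(2i+N,j)\to(2i+N,k)\to(2j+N,k)\to(2j+N,j)$$
goes once around the cylinder, along $Q_j,Q_i,Q_k,Q_j$ in turn. So the barriers are exactly the families with at least three members. Hence $opt=p-2$, while $x\equiv1/3$ is feasible and $lp\le p/3$.

For the second, let the circumference be $p$, and use the notation of Section 2.2. The skeleton has $p$ straight tracks, where track $j$ runs from $(j+\frac12,\,0)$ to $(j+p-\frac12,\,p-1)$. Binary trees lead from $s$ to their lower ends, and from their upper ends to $t$. The curves are the segments $\{j\}\times[0,p-1]$ for $j=1,\dots,p$, directed downwards.

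Track $j$ misses curve $j$, so no single curve is a barrier. Thus $x\equiv1/2$ is feasible and $lp\le p/2$. On the other hand, between the two trees a path can climb only along the tracks, where it moves right by as much as it climbs, and it can never move left. It must climb by $p-1$, so it crosses at least $p-1$ distinct curves and shares an arc with each. Hence $opt=p-1$.

Letting $p$ grow proves both claims. □
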